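# Nearly smallest multilabel confidence sets: competing with every score on a given tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a valid confidence set for $K$ binary labels can be made when nothing is assumed about the data. Fix a point predictor and a tree on the labels, or more generally a graph of bounded treewidth. We compare with all methods that threshold a score of the predictor's error pattern, where the score has arbitrary real weights on that graph and the threshold may be any function of the features. We give a conformal method with coverage $1-\alpha$ whose sets are, with high probability, at most $K^{O(\log K)}/\epsilon^3$ times the average size of the best such method with coverage $1-\alpha+\epsilon$. It uses quasi-polynomial time and samples. The method learns one distribution that nearly dominates every Markov model on the graph. An entropy argument then shows that this distribution also competes with the actual cardinality of every level set, which can be exponentially smaller than its Gibbs likelihood suggests.

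## 1 Introduction

Coverage alone does not make a confidence set useful, since the set of all $2^K$ label vectors always covers. Conformal calibration [18] makes any score valid, but the choice of score determines the size of the sets. In multilabel problems a poor choice costs a factor exponential in $K$.

Cauchois, Gupta and Duchi [3] make multilabel conformal prediction tractable with tree-structured scores. They select a tree, fit weights on it, and calibrate a feature-dependent threshold. This guarantees coverage but gives no bound on size, and fitting weights by likelihood can fail even when the graph has no edges.

For example, suppose that with probability $0.9$ a predictor's errors are uniform on the first half of the labels and absent on the second. Otherwise it errs on exactly the second half. A set of size $2^{K/2}$ then has coverage $0.9$. The maximum likelihood product model has error rates $0.45$ and $0.1$ on the two halves. Its level set at coverage $0.85$ can trade errors on the first half for errors on the second, and is larger by $e^{\Omega(K)}$.

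We would like to compete with the best weights. Let $\hat y:\mathcal X\to\{\pm1\}^K$ be a predictor and $G$ a graph on $[K]$, both fixed in advance or fitted on separate data. Let $\mathcal S(G)$ consist of all scores

$$s(y)=\sum_{k=1}^K\varphi_k(y_k)+\sum_{(k,l)\in G}\psi_{kl}(y_k,y_l)$$

with arbitrary real factors. Our benchmarks are the sets

$$C(x)=\{y: s(y\odot\hat y(x))\ge t(x)\},\qquad s\in\mathcal S(G),\tag{1}$$

where $\odot$ is the coordinatewise product and $t$ is any measurable function. They include weighted Hamming balls around $\hat y(x)$, inner/outer sets that abstain on a fixed group of labels, and tree scores of the error pattern with an oracle conditional quantile as threshold.

**Small sets in multilabel prediction.** When $G$ has bounded treewidth, we match every benchmark (1) up to a factor $K^{O(\log K)}/\epsilon^3$ in size and $\epsilon$ in coverage, in quasi-polynomial time. There is no condition on the distribution, the degrees or the weights. Our sets need not have the form (1).

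The proof has two parts. Section 3 learns a distribution that is rarely much smaller, on the data, than any Markov model. Section 4 passes from likelihood to cardinality. There we rearrange an arbitrary distribution on a level set, one level of a tree at a time, until it is nearly Markov, while almost never leaving the level set.

**Related work and background.** Optimal confidence sets are level sets of the true probabilities [16]. Without a correct model, empirical risk minimization over a VC class is statistically sufficient [17], so the difficulty is computational.

The closest algorithmic results are two polynomial-time guarantees. Gao, Shan, Srinivas and Vijayaraghavan [7] compete with Euclidean balls in $\mathbb R^d$ within a volume factor $\exp(\tilde O(\sqrt d))$, and show that leaving the benchmark class helps. We adopt their formulation. Gollapudi, Kollias, Munagala and Vijayaraghavan [8] find outer sets with $1+1/\kappa$ times the optimal number of elements and $1+\kappa$ times the miscoverage. Counted in label vectors, this raises the optimal size to the power $1+1/\kappa$. Results on mixtures of product distributions [4, 6] and on robust Bayesian networks [5] assume that the data, or most of them, follow the model. We know of no earlier quasi-polynomial size guarantee for the class (1).

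We use several established ideas: sandwiching polynomials and polynomial regression [2, 11], the optimality condition for mixture likelihoods [12], and densities parameterized by positive semidefinite matrices [13, 19]. We also use the passage from approximate counting to sampling [10]. Lemma 4 combines the rounding used in counting knapsack solutions [9] with decorrelation by conditioning [1, 14].

**Notation.** We take $K\ge2$, use natural logarithms, and count arithmetic operations at unit cost. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. The total correlation of $B=(B_1,\dots,B_J)$ is $\mathrm{TC}(B)=\sum_jH(B_j)-H(B)$. A distribution is *sequential* if it is positive and comes with a routine that computes, in a fixed order, the law of each label given the preceding ones.

## 2 Conformal sets that compete with every score

Define $\operatorname{rank}_s(y)=|\{y':s(y')\ge s(y)\}|$. This is the size of the smallest level set of $s$ that contains $y$. Our main result learns one distribution that competes with all of these rankings.

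**Theorem 1.** *Let $G$ have treewidth at most $w$ and let $\epsilon\in(0,\frac12)$. Given $G$, $\epsilon$ and i.i.d. samples from an arbitrary distribution $P$ on $\{\pm1\}^K$, a randomized algorithm returns a sequential distribution $\pi$ such that, with probability at least $1-\epsilon$,*

$$P\left(\pi(Y)<\frac1{\Gamma\operatorname{rank}_s(Y)}\right)\le\epsilon\quad\text{for every }s\in\mathcal S(G),\qquad\Gamma=\frac{K^{O(\log K)}}{\epsilon^2}.$$

*The running time, the sample size and the cost of evaluating $\pi$ are at most $\exp\big((w+\log(K/\epsilon))^{O(1)}\big)$.*

We prove the theorem in Section 4.3. To use it, we apply it to the error pattern $\tilde Y=Y\odot\hat y(X)$.

> **Algorithm 1: Split conformal prediction with a dominating distribution.**
>
> **Input:** disjoint folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$, level $\alpha$, slack $\epsilon$.
>
> 1. Fit $\hat y$ and a graph $G$ of treewidth at most $w$ on $\mathcal I_1$, by any method.
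> 2. Fit $\pi$ to $(\tilde Y_i)_{i\in\mathcal I_2}$ by Theorem 1 with accuracy $\epsilon/4$.
> 3. Let $\hat p$ be the $\lfloor\alpha(|\mathcal I_3|+1)\rfloor$-th smallest of $(\pi(\tilde Y_i))_{i\in\mathcal I_3}$, or $0$ if that index is $0$. Return $\hat C(x)=\{y:\pi(y\odot\hat y(x))\ge\hat p\}$.

### 2.1 Finite sample validity and size

**Corollary 1.** *For exchangeable data, Algorithm 1 has marginal coverage at least $1-\alpha$. Suppose the data are i.i.d., $\mathcal I_2$ has the size Theorem 1 requires, and $|\mathcal I_3|\ge c\,\epsilon^{-2}\log(1/\epsilon)$ for a numerical constant $c$. Then with probability at least $1-\epsilon$,*

$$\sup_x|\hat C(x)|\le\frac{K^{O(\log K)}}{\epsilon^3}\,\mathbb E|C(X)|$$

*for every $C$ of the form (1) with $P(Y\in C(X))\ge1-\alpha+\epsilon$.*

*Proof.* Validity is the usual split conformal guarantee [18]. For the size, suppose $\mathbb E|C(X)|\le N$. If $Y\in C(X)$, then $\operatorname{rank}_s(\tilde Y)\le|C(X)|$. Markov's inequality and Theorem 1 at accuracy $\epsilon'$ therefore give

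$$P\big(Y\in C(X),\ \pi(\tilde Y)<\epsilon'/(\Gamma N)\big)\le2\epsilon'.\tag{2}$$

Take $\epsilon'=\epsilon/4$ and $p=\epsilon'/(\Gamma N)$. Then $P(\pi(\tilde Y)<p)\le\alpha-\epsilon/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\epsilon/2$ the corresponding fraction in $\mathcal I_3$ is at most $\alpha-\epsilon/4$, for all such $p$ at once. Hence $\hat p\ge p$ and $|\hat C(x)|\le1/p$. ∎

The set can also be listed. At most $1/\hat p$ prefixes of each length have $\pi$-mass at least $\hat p$, so depth-first search takes $1/\hat p$ times a quasi-polynomial number of steps.

### 2.2 Coverage over slabs

Inequality (2) says that we cover nearly every example the benchmark covers. Dividing it by $P(X\in B)$ gives the following.

**Corollary 2.** *Fix a budget $N\ge1$ and let $C_N(x)=\{y:\pi(y\odot\hat y(x))\ge\epsilon/(\Gamma N)\}$, so that $|C_N(x)|\le\Gamma N/\epsilon$. On the event of Theorem 1, applied to the law of $\tilde Y$,*

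$$P(Y\in C_N(X)\mid X\in B)\ge P(Y\in C(X)\mid X\in B)-2\epsilon/\delta$$

*for every $C$ of the form (1) with $\mathbb E|C(X)|\le N$ and every measurable $B$ with $P(X\in B)\ge\delta$.*

In particular, $C_N$ nearly attains the best population worst-slab coverage [3] among benchmarks within the budget.

## 3 Competing with Markov models

### 3.1 A shallow tree of label groups

A graph of treewidth $w$ has a set of at most $w+1$ nodes whose removal leaves two parts with no edge between them, each containing at most two thirds of the nodes [15]. We find such a set by exhaustive search and recurse on the parts. After padding with empty groups, the labels are partitioned among the vertices of a complete binary tree $\mathbb T$ with $h=O(\log K)$ levels and $n=2^h-1$ vertices.

The group $y_v$ at vertex $v$ takes at most $W=2^{w+1}$ values, and we may assume $w<K$. Write $y_{(v)}$ for the labels in the subtree of $v$ and $y_{\mathrm{an}(v)}$ for those at its proper ancestors. Each edge of $G$ lies along a root-to-leaf path, so every score has the form

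$$s(y)=\sum_{v\in\mathbb T}s_v(y_v,y_{\mathrm{an}(v)}).\tag{3}$$

A *Markov model* is a distribution $q(y)=\prod_vq_v(y_v\mid y_{\mathrm{an}(v)})$. A *state* is a pair $\sigma_v(y)=(v,y_{\mathrm{an}(v)})$, and $P_\sigma$ is the law of $Y_{(v)}$ given the state $\sigma$. Sequential distributions use preorder on $\mathbb T$. From now on, "quasi-polynomial" means $\exp(\mathrm{poly}(h,\log(W/\epsilon)))$.

We replace $P$ by its average with the uniform distribution. Probabilities under the original law are at most twice those under the new one, so it suffices to prove Theorem 1 for the new law. Each state now has probability at least $W^{-h}/2$, and we can sample $P_\sigma$ by rejection.

**Proposition 1.** *Algorithm 2 below runs in quasi-polynomial time. With probability at least $1-\epsilon$, it returns a sequential distribution $\pi_\sigma$ for each state such that the following hold.*

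*(i) For each $v$ with children $v_0,v_1$,*

$$\pi_{\sigma_v(y)}(y_{(v)})\ge\frac1{16W}\,\pi_{\sigma_{v_0}(y)}(y_{(v_0)})\,\pi_{\sigma_{v_1}(y)}(y_{(v_1)}),$$

*where empty subtrees contribute the factor $1$.*

*(ii) For every Markov model $q$, vertex $v$ and $\gamma\ge1$,*

$$P\big(q(Y_{(v)}\mid Y_{\mathrm{an}(v)})>\gamma\,\pi_{\sigma_v(Y)}(Y_{(v)})\big)\le\epsilon+48/\gamma.$$

### 3.2 Three tools

We prove the next three lemmas in the appendix. Each also applies to subtrees of $\mathbb T$. There are at most $nW^h$ states, so the randomized routines can be made to succeed together with probability $1-\epsilon$, at a logarithmic extra cost that we suppress.

Let $\Phi_D(y)$ list the indicators of all assignments to at most $D$ vertices. A *sum of squares of complexity $D$* is a function $\Phi_D^\top Q\Phi_D$ with $Q\succeq0$ and $\operatorname{tr}Q\le e^D$.

**Lemma 1.** *Let $m$ be a Markov model whose conditional probabilities are at least $\kappa$. Let $F=\prod_vf_v(y_v,y_{\mathrm{an}(v)})$, where $f_v\ge0$ and $\mathbb E_m[f_v\mid Y_{\mathrm{an}(v)}]\le1$. For $\Lambda\ge1$ and $\delta\in(0,1]$, there is a sum of squares $\Psi$ of complexity $\mathrm{poly}(h,\log(W\Lambda/(\kappa\delta)))$ with*

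$$\Psi\ge\min\{F,\Lambda\}\ \text{everywhere},\qquad\mathbb E_m(\Psi-F)_+\le\delta.$$

**Lemma 2.** *Given a sequential $\pi$ and $\delta\in(0,1)$, we can compute at most $M(\delta)=\mathrm{poly}(n,W)\,\delta^{-O(h)}$ Markov models, with conditional probabilities at least $1/(2nW)$, such that the set $\mathcal U=\{y:\max_mm(y)<\pi(y)/M(\delta)\}$ satisfies*

$$\sum_{y\in\mathcal U}\sqrt{q(y)\pi(y)}\le\sqrt{2\delta}\quad\text{for every Markov model }q.$$

*This takes $\mathrm{poly}(M(\delta),W^h)$ operations and calls to $\pi$.*

**Lemma 3.** *Let $b$ be sequential. Let $\mathcal R=\{y\mapsto\langle Q,\phi(y)\rangle:Q\succeq0,\ \operatorname{tr}Q\le\Lambda\}$, where $\phi(y)\succeq0$ has dimension at most $\Lambda$ and norm at most $\Lambda b(y)$. From samples of a distribution $P$ we can compute a sequential $\pi\ge b/8$ such that*

$$P(\rho(Y)>\gamma\pi(Y))\le\eta+48/\gamma$$

*for all $\gamma>0$ and all $\rho\in\mathcal R$ with $\sum_y\rho(y)\le2$. Fitting and evaluating $\pi$ take $\mathrm{poly}(\Lambda,n,W,1/\eta)$ operations and calls to $b$ and $\phi$.*

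### 3.3 A recursive method

Multiplying the solutions for two subtrees squares both the loss and the number of reference models. Lemmas 1 and 3 restore the loss. Lemma 2 restores the number of models, because $M(\delta)$ does not depend on how complicated $\pi$ is.

Set $\eta=\epsilon/2^{h+2}$, $\gamma_0=48/\eta$, $\gamma_1=W\gamma_0^2$ and $M_0=1$. For subtrees with $j$ levels, set

$$\tau_j=(16W\gamma_0)^{j-h},\qquad\delta_j=\frac{\tau_j^2}{2\gamma_0^2\gamma_1},\qquad M_j=\lceil\gamma_1M(\delta_j)\rceil,\qquad\Lambda_j=WM_{j-1}^2,$$

where the last three definitions are for $j\ge1$.

> **Algorithm 2: Merging two subtrees.**
>
> **Input:** a state $\sigma$ at a vertex $v$ whose subtree has $j$ levels. For each value of $y_v$ and each child, a distribution and a list of $M_{j-1}$ models, computed recursively. For an empty subtree both are trivial.
>
> 1. Let $\tilde\pi$ draw $y_v$ uniformly, then the two subtrees independently from their distributions.
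> 2. For each pair $(i,i')$, form the model that draws $y_v$ uniformly and then uses the $i$-th left and $i'$-th right models. Call this list $\tilde{\mathcal L}$. Let $m_y\in\tilde{\mathcal L}$ maximize $m(y)$, and put $m^*(y)=m_y(y)$.
> 3. Apply Lemma 2 to $(\tilde\pi,\delta_j)$, obtaining a list $\mathcal L_\sigma$ and a set $\mathcal U$. Pad the list to length $M_j$. Put $\mathcal U'=\mathcal U\cap\{\tilde\pi\le16\Lambda_jm^*/\tau_j\}$.
> 4. Let $b$ be the average of $\tilde\pi$ and the uniform mixture of $\tilde{\mathcal L}$. Obtain $\pi_\sigma$ by applying Lemma 3 to $P_\sigma$ and the functions
> $$\rho(y)=m^*(y)\Psi_{m_y}(y)+1_{\mathcal U'}(y)\sqrt{m^*(y)\tilde\pi(y)}\,\Psi'_{m_y}(y).$$
> Here the $\Psi_m,\Psi'_m$ are sums of squares of sufficiently large complexity $\mathrm{poly}(h,\log(W/\epsilon))$, whose matrices form the diagonal blocks of $Q$.

*Proof of Proposition 1.* All parameters are quasi-polynomial. Evaluation costs multiply over $h$ levels, so they remain quasi-polynomial. Since $\pi_\sigma\ge b/8\ge\tilde\pi/16$, part (i) holds.

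Put $\epsilon_j=4\eta(2^j-1)$. We show by induction that for each Markov model $q$ on the subtree, outside an event of $P_\sigma$-probability $\epsilon_j$,

$$q\le\gamma_0\pi_\sigma,\qquad\text{and}\qquad q\ge\tau_j\pi_\sigma\ \Longrightarrow\ q\le M_j\max_{m\in\mathcal L_\sigma}m.\tag{4}$$

This is trivial for $j=0$. For $j\ge1$, discard the children's exceptional events, which have total probability at most $2\epsilon_{j-1}$. Then $q\le\gamma_1\tilde\pi$. If also $q\ge\tau_j\tilde\pi/16$, then each child's likelihood ratio is at least $\tau_j/(16W\gamma_0)=\tau_{j-1}$, because the other's is at most $\gamma_0$. Thus

$$q\ge\tau_j\tilde\pi/16\ \Longrightarrow\ q\le\Lambda_jm^*.\tag{5}$$

For each $m\in\tilde{\mathcal L}$, apply Lemma 1 to $F=q/m$ with cap $\Lambda_j$ and accuracy $1/|\tilde{\mathcal L}|$. This gives a function $\rho_1$ in the family of step 4, with mass at most $2$ and $\rho_1\ge\min\{q,\Lambda_jm^*\}$. By (5), either $q<\pi_\sigma$ or $q\le\rho_1$. Lemma 3 now yields

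$$P_\sigma(q>\gamma\pi_\sigma)\le2\epsilon_{j-1}+\eta+48/\gamma\qquad(\gamma\ge1).$$

Averaging over the states at $v$ gives (ii). Taking $\gamma=\gamma_0$ gives the first half of (4), with extra failure probability $2\eta$.

Next apply Lemma 1 to $F=\sqrt{q/m}$, whose factors have conditional mean at most $1$ by Cauchy–Schwarz. Use cap $\Lambda_j$ and accuracy $\sqrt{\delta_j\tau_j/\Lambda_j}/(8|\tilde{\mathcal L}|)$. By Lemma 2 and the definition of $\mathcal U'$, the function $1_{\mathcal U'}\sqrt{m^*\tilde\pi}\,\Psi'_{m_y}$ has mass at most $\sqrt{2\delta_j}+\sqrt{\delta_j}/2\le2\sqrt{\delta_j}$. Divide it by $\sqrt{\delta_j}$ to get $\rho_2$.

Suppose $q(y)\ge\tau_j\pi_\sigma(y)$. If $y\in\mathcal U$, then (5) places $y$ in $\mathcal U'$, and

$$\rho_2\ge\sqrt{q\tilde\pi/\delta_j}\ge q/\sqrt{\delta_j\gamma_1}>\gamma_0\pi_\sigma.$$

By Lemma 3 this has probability at most $2\eta$. If $y\notin\mathcal U$, then $q\le\gamma_1\tilde\pi\le M_j\max_{m\in\mathcal L_\sigma}m$. The total failure probability is at most $2\epsilon_{j-1}+4\eta=\epsilon_j$. ∎

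## 4 From Markov models to arbitrary scores

It is tempting to apply Proposition 1 to the Gibbs models proportional to $e^{\beta s}$, but this can lose an exponential factor. On a star, one can give score $2$ to one configuration, score $1$ to another, score $0$ to the $2^{K-1}$ configurations with the opposite center label, and negative scores to the rest. The set $\{s\ge1\}$ has two elements. Yet every such Gibbs model gives the second one mass at most $2^{-(K-1)/2}$.

We instead build a random Markov model from the distribution of the data inside the level set. Throughout this section,

$$\lambda=\lceil n\log(16W)\rceil,\qquad r=1+\log(n\lambda+1)=O(\log K).$$

### 4.1 A single threshold creates little dependence

**Lemma 4.** *Let $B_1,\dots,B_J$ be finite-valued blocks with $J\le n$, and let $C=\{\sum_js_j(B_j)\ge\tau\}$. Among joint laws with prescribed marginals, let $\mu$ minimize $\mathrm{TC}(B)+\lambda\mu(C^c)$. Then:*

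*(i) for each $j$ there is a distribution $Q$ with $\mu(b_{-j}\mid b_j)\le e^rQ(b_{-j})$ for all $b$;*

*(ii) there is a function $U$ of $B$, taking at most $e^{2r}$ values, with $\mathrm{TC}(B\mid U)\le3r$.*

*Proof.* The product of the marginals is feasible, and entropy has infinite slope at the boundary. So $\mu$ is positive on the product of the supports. Lagrange multipliers then give $\mu(b)\propto g(b)\prod_jw_j(b_j)$, where the $w_j$ are probability vectors, $g=1$ on $C$, and $g=e^{-\lambda}$ elsewhere.

For $A\subset[J]$, put

$$N(b_A)=\sum_{b_{A^c}}g(b)\prod_{j\notin A}w_j(b_j)\in[e^{-\lambda},1],\qquad u_A=\lfloor-n\log N(b_A)\rfloor.$$

The statistic $u_A$ takes at most $e^{r-1}$ values. In each class $\{u_A=u\}$, choose $b_A^u$ with the largest partial score. Since $g$ increases with that score,

$$\mu(\,\cdot\mid b_A)\le e^{1/n}\mu(\,\cdot\mid b_A^u)\quad\text{whenever }u_A(b_A)=u.\tag{6}$$

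Taking $A=\{j\}$ and averaging the laws on the right over $u$ proves (i). Inequality (6) also gives $I(B_A;B_{A^c}\mid u_A)\le1/n$, and hence $I(B_A;B_{A^c})\le r$.

Now choose $A$ uniformly at random. Whether $j\in A$ is independent of $A\setminus j$, so

$$\mathbb E\sum_{j\notin A}H(B_j\mid B_A)=\mathbb E\sum_{j\in A}H(B_j\mid B_{A\setminus j})\le\mathbb E\,H(B_A).$$

Add the same inequality for $A^c$. It follows that some fixed $A$ satisfies

$$\sum_{j\notin A}H(B_j\mid B_A)+\sum_{j\in A}H(B_j\mid B_{A^c})\le H(B)+r.$$

Take $U=(u_A,u_{A^c})$. Replacing each conditioning variable by $U$ increases each term by at most $1/n$. Thus $\sum_jH(B_j\mid U)\le H(B)+r+1$, while $H(B\mid U)\ge H(B)-2(r-1)$. ∎

### 4.2 Building a random Markov model

A *random table* assigns a variable $Z_\sigma$ to each state. The root entry is fixed. Every other entry is drawn independently given its parent's entry, from a law that may depend on the state. The table defines a Markov model $m$, whose conditional law at $\sigma$ is a function of $\sigma$ and $Z_\sigma$.

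Let $Y\sim\nu$ be independent of the table, and put $Z^v=Z_{\sigma_v(Y)}$. Write $\mathsf P_0$ for the law of $(Y,(Z^v)_v)$. These variables determine every factor of $m(Y)$.

A *guided law* $\mathsf P_1$ also draws $Y\sim\nu$ and then the $Z^v$ from the root down, but its transitions may look at all of $Y$. Let $i_v$ be the log ratio of the two transition probabilities at $v$, with $i_{\rm root}=0$.

**Lemma 5.** *Let $C=\{s\ge\tau\}$ for a score (3), and let $\nu$ be any distribution on $C$. There are a random table and a guided law such that*

$$\mathsf E_1[-\log m(Y)]\le\log|C|+11hr,\qquad\sum_v\mathsf E_1i_v\le15hr,$$

*and $\mathsf P_1(|i_v|>5r+3t)\le4e^{-t}$ for every $v$ and $t\ge0$.*

*Proof.* **Rearranging $\nu$.** Start with $Y^0\sim\nu$ and a constant $Z_0$. Given $(Y^\ell,Z_\ell)$, let $X_\ell$ be the labels of $Y^\ell$ on level $\ell$. We keep $X_0,\dots,X_{\ell-1}$ as part of $Z_\ell$.

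For $\ell<h-1$, condition on $(Z_\ell,X_\ell)$. By (3), the score is then a constant plus a sum over the subtrees rooted at level $\ell+1$. Apply Lemma 4 to these blocks, prescribing their conditional marginals under $Y^\ell$. Let $Y^{\ell+1}$ have top levels $X_0,\dots,X_\ell$ and blocks drawn from the minimizer. Let $U_{\ell+1}$ be the statistic in Lemma 4(ii), and set $Z_{\ell+1}=(Z_\ell,X_\ell,U_{\ell+1})$.

By construction, the level-$\ell$ subtrees of $Y^\ell$ have total correlation at most $3r$ given $Z_\ell$. Total correlation does not increase when each block is replaced by a function of itself. Keep from each block only its root $v$ and left subtree $(v_0)$. The chain rule gives

$$\mathrm{TC}(X_\ell\mid Z_\ell)+\sum_vI\big(Y^\ell_{(v_0)};X_\ell\mid Z_\ell,Y^\ell_v\big)+\mathrm{TC}\big((Y^\ell_{(v_0)})_v\mid Z_\ell,X_\ell\big)\le3r,\tag{7}$$

where $v$ ranges over level $\ell$. The same holds for right subtrees.

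**The cost of rearranging.** Let $f_\ell=\lambda\mathbb P(Y^\ell\notin C)$. Let $a_{\ell+1}$ be the total correlation of the new blocks given $(Z_\ell,X_\ell)$. We bound these by exhibiting a feasible law in Lemma 4.

Given $(Z_\ell,X_\ell)$, divide the law of $Y^\ell$ into $\lambda$ equally likely bins, ordered by the total score of all left subtrees and with ties broken at random. Choose a bin uniformly and draw all right subtrees from it. Independently draw all left subtrees from the next bin, cyclically.

This preserves the joint law of the left subtrees and that of the right subtrees, and leaves at most $\log\lambda$ information between them. Compared with drawing both sides together from the chosen bin, the score can decrease only when that bin is the last. So the probability of $C^c$ grows by at most $1/\lambda$. By (7),

$$a_{\ell+1}+f_{\ell+1}\le6r+\log\lambda+f_\ell+1\le f_\ell+7r.$$

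Since $f_0=0$, summing gives

$$f_{h-1}+\sum_\ell a_\ell\le7hr.\tag{8}$$

The Gibbs variational inequality gives $H(Y^{h-1})-f_{h-1}\le\log(|C|+e^{-\lambda}W^n)\le\log|C|+1$. Also $\sum_\ell H(X_\ell\mid Z_\ell)\le H(Y^{h-1})$ and $\mathrm{TC}(X_\ell\mid Z_\ell)\le3r$. Therefore

$$\sum_\ell\sum_{v\text{ on level }\ell}H(Y_v^\ell\mid Z_\ell)\le\log|C|+11hr.\tag{9}$$

**The table.** Entries on level $\ell$ take values in the range of $Z_\ell$. At a state of $v$ with entry $z$, let $m$ use the law of $Y_v^\ell$ given $Z_\ell=z$. For each value $y_v$ and child $v'$, draw the child's entry from the law of $Z_{\ell+1}$ given $Z_\ell=z$ and $Y_v^\ell=y_v$. Use arbitrary laws on null conditioning events. Under $\mathsf P_1$, condition also on $Y^{\ell+1}_{(v')}=Y_{(v')}$.

Each rearrangement preserves the joint law of $(Z_\ell,X_\ell)$ and any one block. By induction from the root, $(Z^v,Y_{(v)})$ under $\mathsf P_1$ therefore has the law of $(Z_\ell,Y^\ell_{(v)})$. Thus (9) is the first claim. Moreover,

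$$\mathsf E_1i_{v'}=I\big(Y^\ell_{(v')};X_\ell\mid Z_\ell,Y_v^\ell\big)+I\big(Y^{\ell+1}_{(v')};U_{\ell+1}\mid Z_\ell,X_\ell\big).$$

Over one level, the first terms sum to at most $6r$ by (7). The second terms sum to at most $a_{\ell+1}+2r$, because $\sum_jI(B_j;U)\le\mathrm{TC}(B)+H(U)$. With (8), this proves the second claim.

**Tails.** Since $\mathsf E_1e^{-i_{v'}}\le1$, we have $\mathsf P_1(i_{v'}<-t)\le e^{-t}$. Write $i_{v'}=i'+i''$ for the information densities of the two terms above. Then $i''\le-\log\mathbb P(U_{\ell+1}\mid Z_\ell,X_\ell)$, which exceeds $2r+t$ with probability at most $e^{-t}$.

If $\ell=0$, then $i'=0$. Otherwise condition on $(Z_{\ell-1},X_{\ell-1})$, so that the level-$\ell$ blocks have a law $\mu$ from Lemma 4. Let $b$ denote the block of $v$, let $b'$ denote the other blocks, and let $u$ be the value of $U_\ell$. Let $O$ be the set of triples $(u,b,b')$ with $i'>3r+2t$.

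For fixed $(u,b')$, the ratio $e^{i'}$ has mean at most $1$ over $b\sim\mu(\cdot\mid u)$, where we read $0/0$ as $0$. Hence $\sum_b\mu(u,b)1_O\le\mu(u)e^{-3r-2t}$. The event $\mu(u\mid b)<e^{-2r-t}$ has probability at most $e^{-t}$. Off this event, Lemma 4(i) gives

$$\mu(u,b,b')\le e^r\mu(b)Q(b')\le e^{3r+t}\mu(u,b)Q(b').$$

Summing over $O$ shows that $\mu(O)\le2e^{-t}$. ∎

### 4.3 Proof of Theorem 1

Lemma 5 controls $\sum_vi_v$ only on average. When that sum is large, we use Proposition 1(i) to cut the tree into pieces on which it is small.

Put $\epsilon_1=\epsilon/(4\lambda)$ and $t=c_0r+2\log(1/\epsilon_1)$, for a large numerical constant $c_0$. Define

$$T_1=5r+3\log(8n\lambda),\qquad\Delta=2(h+1)T_1+t+\log(16W),$$

$$T=1+15h^3r\Delta,\qquad T'=T+hT_1+t.$$

Run Algorithm 2 with accuracy $e^{-T'}$, and let $\pi$ be the distribution at the root. As $T'=\mathrm{poly}(w,\log(K/\epsilon))$, the running time is as claimed. We work on the event of Proposition 1. Iterating part (i) gives $\pi\ge e^{-\lambda}$.

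Fix a nonempty level set $C$, and let $S=\{y\in C:\pi(y)<1/(\Gamma_0|C|)\}$. Suppose $P(S)\ge\epsilon_1$. We show that this forces $\log\Gamma_0\le26hr+t+3$.

Apply Lemma 5 to $\nu=P(\cdot\mid S)$. For each vertex define

$$D_v=\sum_{u\text{ strictly below }v}i_u,\qquad J_v=D_v+\sum_{u\in\mathrm{an}(v)\cup\{v\}}i_u,\qquad L_v=\log\frac{m(Y_{(v)}\mid Y_{\mathrm{an}(v)})}{\pi_{\sigma_v(Y)}(Y_{(v)})}.$$

Restricted to $Y$ and the entries on the path to $v$ and below $v$, the density $d\mathsf P_1/d\mathsf P_0$ is $e^{J_v}$. Under $\mathsf P_0$, the model is independent of $Y$, and $\nu\le P/\epsilon_1$. Integrating the tail bound in Proposition 1(ii) gives

$$\mathsf P_1(L_v>J_v+t,\ J_v+t\le T')\le e^{-t}\,\mathsf E_0\min\{e^{L_v},e^{T'}\}\le\frac{e^{-t}(2+48T')}{\epsilon_1}\le\frac1{2n\lambda}.$$

The last step holds for large $c_0$ because $T'\le\mathrm{poly}(n\lambda)\,t$. Combine this with the tail bound of Lemma 5. We obtain an event $\mathcal E$ with $\mathsf P_1(\mathcal E)\ge1-1/\lambda$ on which, for every $v$,

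$$|i_v|\le T_1,\qquad\text{and}\qquad D_v\le T\ \Longrightarrow\ L_v\le J_v+t.$$

Let $A$ consist of the vertices with $D_v>T$ and their ancestors. The function $x+e^{-x}-1$ is nonnegative and $\mathsf E_1e^{-D_v}\le1$, so $\mathsf P_1(D_v>T)\le\mathsf E_1D_v/(T-1)$. Each $i_u$ has nonnegative mean and occurs in at most $h$ of the $D_v$. Hence

$$\mathsf E_1|A|\le\frac{h^2\cdot15hr}{T-1}=\frac1\Delta.$$

Let $\partial A$ be the roots of the $|A|+1$ maximal subtrees outside $A$. Each has $D_v\le T$. On $\mathcal E$ we have

$$\sum_{v\in\partial A}J_v\le D_{\rm root}+2(h+1)T_1|A|.$$

Applying Proposition 1(i) at each vertex of $A$ therefore gives, on $\mathcal E$,

$$-\log\pi(Y)\le-\log m(Y)+(D_{\rm root})_++t+\Delta|A|.$$

Every term on the right is nonnegative, and $\mathsf E_1(D_{\rm root})_+\le15hr+1$. On $S$, we have $\log(\Gamma_0|C|)<-\log\pi(Y)\le\lambda$. Taking expectations over $\mathcal E$ yields

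$$\log(\Gamma_0|C|)-1\le\log|C|+26hr+t+2,$$

as claimed. So with $\Gamma_0=e^{26hr+t+4}$, we have $P(S)<\epsilon_1$ for every level set of every score.

Finally, fix $s$ and let $C_j$ be its largest level set of size at most $2^j$. If $\operatorname{rank}_s(y)\in(2^{j-1},2^j]$, then $y\in C_j$ and $|C_j|\le2\operatorname{rank}_s(y)$. At most $2\lambda$ values of $j$ occur. A union bound gives failure probability at most $\epsilon/2$ with $\Gamma=2\Gamma_0=K^{O(\log K)}/\epsilon^2$. Undoing the averaging with the uniform distribution completes the proof. ∎

## 5 Conclusions

Once a predictor and a graph of bounded treewidth are fixed, a single conformal method is within a quasi-polynomial factor of every choice of weights and threshold function, up to a small slack in coverage. This holds however badly a tree model fits the data.

Three limitations remain. The exponent in the running time is large, so the method is not practical, and we do not know whether the time or the size factor can be made polynomial. The graph is given, and we do not compete with all trees at once. Features enter the benchmarks only through $\hat y(x)$ and $t(x)$, so the more general scores of [3], whose individual factors vary with $x$, are not covered.

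## A Technical proofs

### A.1 Proof of Lemma 1

All expectations are under $m$, and it suffices to obtain error $O(\delta)$.

Put $\kappa'=\delta/(2n)$. Any subproduct of the $f_v$ has mean at most $1$. So $\prod_v(f_v+\kappa')$ is at least $F$ and exceeds it by at most $\delta$ in mean. We may therefore replace $f_v$ by $(f_v+\kappa')/(1+\kappa')$ and multiply the final polynomial by $(1+\kappa')^n\le2$. Since also $f_v\le1/\kappa$, we may assume $|\log f_v|\le B=O(\log(n/(\kappa\delta)))$.

Define

$$x_v=\sqrt{f_v},\qquad d_v=1-\mathbb E[f_v\mid Y_{\mathrm{an}(v)}],\qquad b_v=\mathbb E\Big[\prod_{u\in(v)}x_u\,\Big|\,Y_{\mathrm{an}(v)}\Big]\in(0,1],$$

with $b=1$ for an empty subtree. Put $e_v=1-b_{v_0}b_{v_1}$ and

$$\omega_v=\tfrac12(1-x_v)^2+\tfrac12d_v+x_ve_v.$$

Expanding the square shows that $\mathbb E[\omega_v\mid Y_{\mathrm{an}(v)}]=1-b_v$. Let $\theta=1/(100h)$, and call $v$ *heavy* if $\omega_v>\theta^2$. This depends only on the labels along the path to $v$. Let $\#$ denote the number of heavy vertices.

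**Step 1: many heavy vertices make $\sqrt F$ small.** We claim

$$\mathbb E\big[\sqrt F\,1\{\#\ge d\}\big]\le h(1+\theta^2/4)^{-d/h}.\tag{10}$$

Let $\Pi_0=\prod_v(1+f_v+d_v)/(2x_v)$. For $1\le\ell<h$, let $\Pi_\ell$ be the product of $1/b_v$ over level $\ell$. All factors are at least $1$, and iterated conditioning gives $\mathbb E[\sqrt F\,\Pi_\ell]\le1$ for every $\ell\ge0$.

Let $v$ be heavy. If $(1-x_v)^2+d_v\ge\theta^2$, its factor in $\Pi_0$ is at least $1+\theta^2/4$. Otherwise $x_v\le2$ and $e_v>\theta^2/4$, so its children contribute at least $1+\theta^2/4$ to their level's product. Thus $\#\ge d$ forces some $\Pi_\ell\ge(1+\theta^2/4)^{d/h}$, which proves (10).

**Step 2: stopping at heavy vertices gives exponential moments.** Let $A$ be a set of vertices closed under taking ancestors. Explore the tree from the root, stopping each branch at its first heavy vertex outside $A$. Let $N_A$ count these stopping vertices. Let $L_A$ be the sum of $\log f_v$ over the other explored vertices. We claim

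$$\mathbb E\,e^{2|L_A|+\theta N_A}\le2e^{2B|A|}(30/\theta)^{|A|+1}.\tag{11}$$

Fix $a\in\{-2,2\}$. For a subtree disjoint from $A$, let $Z_v$ be the conditional mean of $e^{aL+\theta N}$ for the exploration started at $v$. We show by induction that

$$Z_v\le1+C_j(1-b_v),\qquad C_j=(10/\theta)(1+1/h)^j\le28/\theta,$$

when the subtree has $j$ levels. Because $f_v-1+d_v$ has conditional mean zero, $Z_v-1$ is the conditional mean of

$$\Xi=1_{\rm heavy}\,e^\theta+1_{\rm not\ heavy}\,f_v^aZ_{v_0}Z_{v_1}-1-a(f_v-1+d_v).$$

It suffices to show $\Xi\le C_j\omega_v$.

If $v$ is heavy, then $e^\theta-1\le2\omega_v/\theta$ and $|f_v-1+d_v|\le2\omega_v+2\sqrt{2\omega_v}\le3\omega_v/\theta$. Hence $\Xi\le8\omega_v/\theta$.

Otherwise $|x_v-1|\le\sqrt2\,\theta$ and $e_v\le1.02\,\theta^2$. The expression $f_v^a-1-a(f_v-1)$ equals $(f_v-1)^2$ or $(f_v-1)^2(2f_v+1)/f_v^2$. Therefore

$$f_v^a-1-a(f_v-1+d_v)\le16\big((1-x_v)^2+d_v\big).$$

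With $C=C_{j-1}$, the induction hypothesis gives

$$Z_{v_0}Z_{v_1}-1\le Ce_v\big(1+(C+1)e_v\big)\le Ce_v(1+29\theta).$$

Also $f_v^a\le(1+8\theta)x_v$. Hence $f_v^a(Z_{v_0}Z_{v_1}-1)\le C(1+40\theta)x_ve_v\le C_jx_ve_v$, which completes the induction.

Given $Y_A$, at most $|A|+1$ independent subtrees remain, each with $Z_v\le30/\theta$. This proves (11).

**Step 3: approximating $F^\beta1\{N_A=0\}$.** For $\beta\in\{\frac12,1\}$, let

$$g(z)=e^{\beta zL_A/2}\left(\frac{1-z}{1-(1-\theta/2)z}\right)^{N_A}.$$

If $N_A=0$, then $L_A=\log F$. So $g(1)^2=F^\beta1\{N_A=0\}$.

The function $g$ is analytic on $|z|\le1+\theta/8$. On the boundary circle, the fraction has its largest modulus at a real point, and that modulus is at most $1+\theta/2$. Hence $|g|\le e^{|L_A|+\theta N_A/2}$ on the disc.

Let $p_A$ be the Taylor polynomial of $g$ of even degree $D$, evaluated at $z=1$. Cauchy's estimate gives

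$$|p_A-g(1)|\le(8/\theta)(1+\theta/8)^{-D}e^{|L_A|+\theta N_A/2}.$$

By (11), $\mathbb E|p_A^2-g(1)^2|\le\zeta$ for some $D=\mathrm{poly}(h,B,|A|,\log(1/\zeta))$.

When $N_A=0$, $p_A$ is a Taylor polynomial of the exponential evaluated at $\frac\beta2\log F$. It lies above the exponential on the negative axis and increases on the positive axis. So, after increasing $D$ by $O(\log(\Lambda'/\zeta))$ for a given $\Lambda'\ge1$, we have $p_A^2\ge(1-\zeta)\min\{F,\Lambda'\}^\beta$ whenever $N_A=0$.

Finally, $p_A$ is a polynomial of degree at most $D$ in $(L_A,N_A)$, with coefficients of size $e^{O(D)}$. Each of $L_A$ and $N_A$ is a sum of $n$ terms that depend on at most $h$ vertices and are bounded by $\max\{B,1\}$. Thus $p_A^2$ has complexity $\mathrm{poly}(D,h,B,\log W)$.

**Step 4: configurations with few heavy vertices.** Let $\mathcal N$ be a set of integers in $[0,d+h)$. Let $\chi_A(y_A)$ indicate that $A$ is the ancestor closure of its own heavy vertices and that their number lies in $\mathcal N$. Then

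$$\sum_{|A|\le h(d+h)}\chi_A1\{N_A=0\}=1\{\#\in\mathcal N\}.$$

There are at most $(n+1)^{h(d+h)}$ terms. Take $\zeta$ correspondingly small, and put $\Psi_{\beta,\mathcal N}=(1-\zeta)^{-1}\sum_A(\chi_Ap_A)^2$. For any prescribed $\delta'>0$, we obtain

$$\Psi_{\beta,\mathcal N}\ge\min\{F,\Lambda'\}^\beta1\{\#\in\mathcal N\},\qquad\mathbb E\big|\Psi_{\beta,\mathcal N}-F^\beta1\{\#\in\mathcal N\}\big|\le\delta',\tag{12}$$

with complexity $\mathrm{poly}(h,d,B,\log(W\Lambda'/\delta'))$.

**Step 5: all configurations.** Order the vertices. For an interval $\mathcal I$, let $F_{\mathcal I}=\prod_{v\in\mathcal I}f_v$. It has its own heavy count and its own polynomials $\Psi^{\mathcal I}_{\beta,\mathcal N}$. Adding a vertex to $\mathcal I$ changes $\omega$ only at that vertex and its ancestors, so it changes the count by at most $h$.

For any $y$, we can therefore split the order greedily into intervals with counts in $[d,d+h)$, followed by a remainder with count below $d$. Put $\xi=\delta^2/(\Lambda n^2)$. If $F\ge\delta$, one of the following holds:

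- the remainder is the whole tree;
- one of the earlier intervals has $F_{\mathcal I}\ge\xi$;
- the remainder has $F_{\mathcal I}\ge\delta/\xi$.

Take $\Lambda'=\delta/\xi\ge\Lambda$. By (12), the sum of squares

$$\Psi=\delta+\Psi_{1,[0,d)}+\Lambda\sum_{\mathcal I}\Big(\xi^{-1/2}\,\Psi^{\mathcal I}_{1/2,[d,d+h)}+\frac\xi\delta\,\Psi^{\mathcal I}_{1,[0,d)}\Big)$$

is everywhere at least $\min\{F,\Lambda\}$. By (10) and (12),

$$\mathbb E(\Psi-F)_+\le\delta+\delta'+\Lambda n^2\xi^{-1/2}\big(h(1+\theta^2/4)^{-d/h}+\delta'\big)+\delta(1+\delta').$$

This is $O(\delta)$ for $\delta'=\delta\sqrt\xi/(\Lambda n^2)$ and a suitable $d=O(h^3\log(2n\Lambda/\delta))$. ∎

### A.2 Proof of Lemma 2

We construct a random table. The entry at a state of $v$ is a *history*: an assignment to all vertices before $v$ in preorder that agrees with the state. At that state, $m$ uses $\pi(y_v\mid\text{history})$.

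Given $y_v$, the left child's history appends $y_v$. The right child's history appends $y_v$ and a left subtree drawn from $\pi(y_{(v_0)}\mid\text{history},y_v)$.

Put $t=\log(1/\delta)$, and suppose $\nu$ is a distribution with $\nu\le e^t\min\{\pi,q\}$ for a Markov model $q$. Define a guided law by drawing that left subtree instead from

$$\nu\big(y_{(v_0)}\mid\text{history},Y_v,Y_{(v_1)}\big).$$

By induction from the root, the history at $v$ together with $Y_{(v)}$ has the corresponding marginal law of $\nu$. Hence $X=\log(m(Y)/\pi(Y))$ satisfies $\mathsf E_1X=0$.

Write $Y_{\le v}$ for the labels up to $v$ in preorder. The contribution of $v$ to $\mathrm{KL}(\mathsf P_1\|\mathsf P_0)$ is

$$I_\nu\big(Y_{(v_0)};Y_{(v_1)}\mid Y_{\le v}\big)+\mathbb E_\nu\,\mathrm{KL}\big(\nu(y_{(v_0)}\mid Y_{\le v})\,\big\|\,\pi(y_{(v_0)}\mid Y_{\le v})\big).$$

Under $q$, the right subtree is conditionally independent of the left. So the first term is at most the divergence of $\nu$ from $q$ on the right subtree, given all earlier labels. The subtrees on one level occupy disjoint intervals of the preorder. By the chain rule, each level therefore contributes at most $\mathrm{KL}(\nu\|q)+\mathrm{KL}(\nu\|\pi)\le2t$.

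The Gibbs variational inequality now gives $\mathsf E_0e^{X/2}\ge e^{-2ht}$. Also $\mathsf E_0e^X\le e^t$, since $\nu\le e^t\pi$. With $M=4e^{(4h+1)t}$, the Paley–Zygmund inequality yields

$$\mathsf P_0\big(m(Y)\ge\pi(Y)/M\big)\ge1/M.\tag{13}$$

Let $\mathcal U_0$ be the set of $y$ for which a random table has $m(y)\ge\pi(y)/M$ with probability less than $1/M$. Then $\sum_{\mathcal U_0}\min\{\pi,q\}<\delta$ for every $q$. Otherwise, normalizing $1_{\mathcal U_0}\min\{\pi,q\}$ would give a $\nu$ that violates (13). By Cauchy–Schwarz, $\sum_{\mathcal U_0}\sqrt{q\pi}\le\sqrt{2\delta}$.

Draw $\lceil M\log(W^n/\beta)\rceil$ independent tables. With probability at least $1-\beta$, every $y\notin\mathcal U_0$ has $m(y)\ge\pi(y)/M$ for one of them. Finally, mix each conditional law with the uniform law, giving the latter weight $1/(2n)$. This loses at most a factor $2$. Taking $M(\delta)$ to be at least $2M$ and at least the number of tables gives $\mathcal U\subset\mathcal U_0$. ∎

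### A.3 Proof of Lemma 3

The mass $\sum_y\rho(y)=\langle Q,\mathbb E_b[\phi/b]\rangle$ is linear in $Q$. Sampling from $b$ estimates it to within $\frac12$, uniformly over $\mathcal R$. Let $\hat{\mathcal R}$ be the convex set on which the estimate is at most $\frac52$. It contains every $\rho$ of mass at most $2$, and its members have mass at most $3$.

The function $\log(1+\rho(y)/b(y))$ is concave in $Q$, and its range and Lipschitz constant are $\mathrm{poly}(\Lambda)$. Stochastic convex optimization therefore finds $\hat\rho\in\hat{\mathcal R}$ that maximizes $\mathbb E_P\log(b+\rho)$ to within $\eta$.

Fix $\rho$ of mass at most $2$, and put $x=(b+\rho)/(b+\hat\rho)$. For $a\in(0,\frac12]$, convexity of $\hat{\mathcal R}$ gives $\mathbb E_P\log(1-a+ax)\le\eta$. The logarithm is always at least $-2a$, and it is at least $1$ when $x\ge3/a$. Hence

$$P(x\ge3/a)\le\eta+2a.\tag{14}$$

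It remains to make $b+\hat\rho$ sequential. For each prefix, estimate $\mathbb E_b[1+\hat\rho/b\mid\text{prefix}]$ by sampling, using one fixed collection of random seeds. The integrand lies in $[1,1+\Lambda^2]$. By a union bound over the at most $(n+1)W^n$ prefixes, polynomially many seeds give relative error at most $1/(8n)$ for all of them.

Reweight the conditional laws of $b$ by these estimates and normalize. The resulting sequential $\pi$ is at least half the normalized version of $b+\hat\rho$, so $\pi\ge(b+\hat\rho)/8$. For $\gamma\ge48$, apply (14) with $a=24/\gamma$. For smaller $\gamma$ the claim is trivial. ∎
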